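# Sample Complexity of Neuromanifolds: Dimension and Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the geometry of the function space of a polynomial neural network determines its sample complexity. For every such space, of dimension $n$ and degree $\delta$, we prove that the VC dimension is at most $(\sqrt{\log_2\delta}+7\sqrt n)^2$. This is $O(n+\log\delta)$, which is the optimal order, whereas earlier bounds in these invariants involve the product $n\log\delta$. The proof bounds real sign patterns by the Hilbert function, using optimal transport and a lattice point argument. We then show that deep lightning self-attention attains the bound, including its leading constant. For wide networks of depth $l$ on sufficiently many tokens, the VC dimension and $\log_2\delta$ are both asymptotic to $\frac{\log_2 3}{2}\,l\,n$. An analogous result holds for perceptrons with monomial activations.

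## 1 Introduction and Related Work

The functions computed by a neural architecture form a space called its *neuromanifold*. For polynomial architectures, this space is semi-algebraic, and one hopes to read the behavior of the model from its geometric invariants (Kileel et al., 2019; Marchetti et al., 2025). Henry et al. (2025) computed the *dimension* of the neuromanifold of deep lightning self-attention, by describing the generic fibers of its parametrization. Identifiability has since been studied for normalized attention as well (Konda, 2026).

The main motivation for that computation is statistical. Henry et al. regard the dimension as a continuous analogue of the Vapnik–Chervonenkis (VC) dimension, and hence as a measure of *sample complexity*. This leaves two questions. What does the geometry of a neuromanifold imply about its VC dimension? And what is the VC dimension of lightning self-attention?

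The classical approach to the first question goes through the parametrization. A model that has degree $D$ in $w$ parameters has VC dimension $O(w\log 2D)$ (Warren, 1968; Goldberg & Jerrum, 1995). The known intrinsic estimates involve the dimension $n$ together with the *degree* $\delta$. Marchetti et al. (2025) discuss metric entropy bounds of the form $n\log(\delta/\varepsilon)$. The bounds of Basu & Parida (2024) on sign patterns contain a factor $\delta^{O(n)}$, and lead to a VC bound of order $n\log 2\delta$. For deep networks, $\log\delta$ is itself larger than $n$, so these estimates are at least quadratic in the dimension.

The loss comes from the topology of real varieties, which can have $(\delta/2)^{n+1}$ connected components. Walsh (2020) obtains bounds that are linear in $\delta$, but their constants depend on the ambient dimension, which in our setting is at least the number of shattered inputs. If functions are only tested for vanishing, intersection theory or linear algebra gives bounds free of both defects (Heintz, 1983; Rónyai et al., 2001; Pardo & Sebastián, 2025). Those arguments do not distinguish positive values from negative ones.

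Regarding the second question, depth is known to increase the VC dimension beyond the number of parameters (Bartlett et al., 1998; 2019). Yang et al. (2026) give nearly matching bounds of order $wl\log(tw)$ for Transformers with hard attention and ReLU layers, where $l$ is the depth and $t$ the sequence length. For delta linear attention on short sequences, the order is $wl$ (arXiv:2612.22274). These results concern other architectures and hold up to unspecified constants.

### 1.1 Summary of Contributions

Throughout, logarithms are in base $2$. Our main result is that every algebraic neuromanifold $\mathcal M$ satisfies
$$\mathrm{VCdim}(\mathcal M)\le\left(\sqrt{\log\deg\mathcal M}+7\sqrt{\dim\mathcal M}\right)^2. \tag{1}$$
The bound involves neither the parametrization nor the ambient space.

We first prove that monomials of low degree span a large space of functions on any set of points with distinct signs (Section 3.1). This yields a Warren-type theorem on arbitrary varieties, from which Equation 1 follows (Section 3.2).

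We then determine the VC dimension and the logarithm of the degree of deep lightning self-attention to first order (Section 3.3). The two agree, and they exceed the dimension by a factor of about $0.79\,l$. The network has one head per layer, and no skip connections or feed-forward layers.

Finally, we prove the same agreement for deep perceptrons with monomial activations (Section 3.4).

## 2 Algebraic Models and Lightning Self-Attention

Let $\mathcal V$ be a finite-dimensional vector space of real-valued functions on a set $\mathcal X$.

**Definition 1.** An *algebraic model* is a non-constant polynomial map $W\mapsto f_W$ from a real vector space of parameters to $\mathcal V$. Its image $\mathcal M$ is the *neuromanifold*. We write $\dim\mathcal M$ and $\deg\mathcal M$ for the dimension and degree of the Zariski closure of $\mathcal M$ in $\mathcal V\otimes\mathbb C$.

The closure is irreducible. Its degree is the number of points in which it meets a generic affine subspace of complementary dimension.

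**Definition 2.** Pairs $(x_1,y_1),\dots,(x_m,y_m)\in\mathcal X\times\mathbb R$ are *shattered* if the vector $(\mathbf 1[f(x_i)>y_i])_{i\le m}$ takes all $2^m$ values as $f$ ranges over $\mathcal M$. The largest such $m$ is the *pseudo-dimension* $\mathrm{Pdim}(\mathcal M)$. Requiring $y_i=0$ for all $i$ gives the *VC dimension* $\mathrm{VCdim}(\mathcal M)$.

Learning the classifiers $\mathbf 1[f>0]$ to excess error $\varepsilon$ with failure probability $\eta$, under an arbitrary distribution, requires $\Theta\big((\mathrm{VCdim}(\mathcal M)+\log(1/\eta))/\varepsilon^2\big)$ samples (Shalev-Shwartz & Ben-David, 2014).

Our principal example is the following. A lightning self-attention layer sends a matrix $X\in\mathbb R^{d\times t}$ of $t$ tokens to $VXX^\top K^\top QX$, where $Q,K\in\mathbb R^{a\times d}$ and $a\le d$. We compose $l$ layers, with hidden width $d$ and output width $1$. As observed by Henry et al. (2025), the value matrices can be absorbed into *virtual weights*, which gives an equivalent description.

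**Definition 3.** Let $M_1,\dots,M_l\in\mathbb R^{d\times d}$ have rank at most $a$, and let $L\in\mathbb R^{1\times d}$. The associated *deep lightning self-attention network* sends $X$ to the first entry of $LX_l$, where
$$X_0=X,\qquad X_i=X_{i-1}X_{i-1}^\top M_iX_{i-1}. \tag{2}$$

By permutation equivariance, the first entry determines the others as functions of $X$. We denote by $r=a(2d-a)$ the dimension of the variety of $d\times d$ matrices of rank at most $a$. For $t\ge3$ and $a\ge2$, the generic fibers of the parametrization by virtual weights are $l$-dimensional families of rescalings (Henry et al., 2025, Theorem 3.7). Hence
$$\dim\mathcal M=l(r-1)+d. \tag{3}$$

## 3 Results

Our strategy is to compare signs with linear independence. For an affine variety $Z$, the *Hilbert function* $H_Z(k)$ is the dimension of the space of restrictions to $Z$ of polynomials of degree at most $k$. If $Z$ is irreducible of dimension $n$ and degree $\delta$, then $H_Z(k)\sim\delta k^n/n!$ as $k\to\infty$. Moreover, by a theorem of Chardin (1989),
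$$H_Z(k)\le\delta\binom{k+n}{n}\qquad\text{for all }k\ge1. \tag{4}$$
This estimate is linear in $\delta$ and independent of the ambient space. It therefore suffices to show that many sign patterns force a large Hilbert function.

### 3.1 Sign Patterns

For the points $\{\pm1\}^m$, the multilinear monomials are independent because they are the characters of a group. The next result extends this to points whose coordinates have arbitrary magnitudes.

**Theorem 3.1.** *Let $P\subset\mathbb R^m$ consist of $N\ge1$ points lying in distinct open orthants. Fix integers $j\ge3$ and $s\ge2$, and put $k=2^{j+1}s^3$. Then the monomials $x^\alpha$, $\alpha\in\{0,\dots,k-1\}^m$, span a space of functions on $P$ of dimension at least*
$$N^{1-2/j}\,e^{-2m/s^2}.$$

*Proof.* We outline the argument here and give the details in Appendix A.1. By solving a transport problem, we weight the points so that each of them dominates all the others on at least a $1/N$ fraction of the monomials. The corresponding exponents are the lattice points of a convex set. Convexity forces them to occupy many residue classes modulo $2$. Averaging over these classes gives a polynomial that is large at the given point and, by orthogonality of characters, small at most of the others. ∎

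Combining this with Equation 4 bounds the sign patterns on any variety.

**Theorem 3.2.** *Let $Z$ be an irreducible complex affine variety of dimension $n\ge1$ and degree $\delta$ that has a real point. Let $g_1,\dots,g_m$ be real polynomials of degree at most $D$, where $m\ge n$ and $D\ge1$. The number $N$ of vectors $(\mathbf 1[g_i(z)>0])_{i\le m}$ attained at real points $z\in Z$ satisfies*
$$\sqrt{\log N}\le\sqrt{2n}+\sqrt{\log\delta+n\log D+\tfrac52\,n\log\tfrac mn+14n}.$$

*Proof.* See Appendix A.2. ∎

In particular, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
$$N\le\Big(\delta\,\big(C_\varepsilon D\,(m/n)^{5/2}\big)^n\Big)^{1+\varepsilon}.$$

### 3.2 Arbitrary Neuromanifolds

Evaluation at an input is a linear function on $\mathcal V$, so Theorem 3.2 applies to every algebraic model. This gives our main result.

**Theorem 3.3.** *The neuromanifold of every algebraic model satisfies*
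$$\max\{\dim\mathcal M,\ \mathrm{VCdim}(\mathcal M)\}\le\mathrm{Pdim}(\mathcal M)\le\left(\sqrt{\log\deg\mathcal M}+7\sqrt{\dim\mathcal M}\right)^2.$$

*Proof.* See Appendix A.3. ∎

Thus the dimension determines the pseudo-dimension up to a constant factor whenever the degree is at most exponential in the dimension. A model can need substantially more samples than its dimension suggests only if its degree is larger than that. The degree also enters additively in the covering numbers used for regression.

**Corollary 3.4.** *Let $n=\dim\mathcal M$ and $0<\varepsilon\le1$. Clip the functions in $\mathcal M$ to $[0,1]$ and restrict them to any $m$ inputs. The logarithm of their $\varepsilon$-covering number in the maximum norm is*
$$O\left(\log\deg\mathcal M+n\log\left(2+\frac{m}{\varepsilon n}\right)\right).$$

*Proof.* Compare each of the $m$ values with every multiple of $\varepsilon$ in $[0,1]$. This makes at most $2m/\varepsilon$ comparisons, and two functions with the same outcomes have clipped values within $\varepsilon$ of each other. Apply Theorem 3.2, repeating comparisons if there are fewer than $n$. ∎

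Our lower bounds use the Chebyshev polynomials, defined by $T_D(\cos\phi)=\cos D\phi$. They satisfy $T_D\circ T_{D'}=T_{DD'}$. Let $b(D)\ge1$ be the largest $b$ for which there are $\alpha_1,\dots,\alpha_b>0$ such that the real curve
$$\theta\mapsto\big(T_D(\alpha_1\theta),\dots,T_D(\alpha_b\theta)\big) \tag{5}$$
meets all $2^b$ open orthants.

**Lemma 3.5.** *With $\lambda=\log D\ge2$, we have $b(D)\ge\lambda-O(\sqrt{\lambda\log\lambda})$.*

*Proof.* See Appendix A.4. ∎

Consider the product of the curve in Equation 5 with $\mathbb R^{n-1}$, viewed as a space of functions on a finite set. It has dimension $n$, degree at most $D$, and VC dimension $n-1+b(D)$. Therefore, both the order $n+\log\delta$ in Theorem 3.3 and the coefficient of $\log\delta$ are optimal.

### 3.3 Deep Lightning Self-Attention

A large degree does not always imply a large VC dimension. For instance, the curve $(\theta,\theta^\delta)$ consists of functions on just two inputs. We now show that attention networks do attain the bound. We begin with a Bézout-type estimate for the degree.

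**Lemma 3.6.** *Suppose that the parameters of an algebraic model are split into $c$ blocks of sizes $w_1,\dots,w_c$, and that $f_W$ has degree at most $D_i\ge1$ in the $i$-th block. Then $\deg\mathcal M\le\prod_i(cD_i)^{w_i}$.*

*Proof.* See Appendix A.5. ∎

The network in Definition 3 has degree $3^{l-i}$ in $M_i$. Together with Theorem 3.3, this allows about $(l-i)\log 3$ shattered inputs for each of the $r$ degrees of freedom of layer $i$. The next result shows that almost all of this capacity is realized.

**Theorem 3.7.** *Let $\mathcal M$ be the neuromanifold of a deep lightning self-attention network with $l\ge2$, $t\ge l+2$ and $12l\le a\le d$. Then $\mathrm{VCdim}(\mathcal M)=\Theta(l\dim\mathcal M)$. Moreover, each of $\mathrm{VCdim}(\mathcal M)$, $\mathrm{Pdim}(\mathcal M)$ and $\log\deg\mathcal M$ equals*
$$\frac{\log3}{2}\;l\,\dim\mathcal M\left(1+O\left(\sqrt{\frac{\log l}{l}}+\frac la\right)\right).$$
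*All implicit constants are absolute.*

*Proof.* The full proof is in Appendix A.6. For the lower bound, two tokens read an entry of $M_i$ selected by the input. Each later layer consumes one auxiliary token and applies $T_3$ to the number that was read. Lemma 3.5 converts the resulting oscillations into labels. The lower bound on the degree then follows from Theorem 3.3. ∎

Storing many labels in one weight and recovering them by iteration is a classical idea (Bartlett et al., 1998; Koiran & Sontag, 1998). To reach the leading constant, our construction makes every layer use nearly all of its weights for storage while it also applies a map of full degree $3$.

Theorem 3.7 shows when the dimension is a good measure of sample complexity. At bounded depth it has the correct order. In general it is too small by a factor proportional to the depth. For example, if $a=d$, $l\to\infty$ and $d/l\to\infty$, then the dimension is asymptotic to $ld^2$, while the VC dimension is asymptotic to $\frac{\log 3}{2}l^2d^2$. Increasing the sequence length beyond $l+2$ does not change the leading term.

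### 3.4 Monomial Perceptrons

The same phenomenon occurs for fully-connected networks. Fix an integer $\rho\ge2$, let $\sigma$ raise every coordinate to the power $\rho$, and consider
$$f_W(x)=W_{l+1}\,\sigma(W_l\,\sigma(\cdots\sigma(W_1x))),\qquad W_1,\dots,W_l\in\mathbb R^{d\times d},\quad W_{l+1}\in\mathbb R^{1\times d}.$$

**Theorem 3.8.** *For this model with $l\ge2$, each of $\mathrm{VCdim}(\mathcal M)$, $\mathrm{Pdim}(\mathcal M)$ and $\log\deg\mathcal M$ equals*
$$\frac{\log\rho}{2}\;l^2d^2\left(1+O_\rho\left(\sqrt{\frac{\log l}{l}}+\frac ld\right)\right).$$

*Proof.* See Appendix A.7. ∎

## 4 Conclusions and Future Work

We have bounded the VC dimension of an arbitrary algebraic model in terms of the dimension and degree of its neuromanifold. The bound has optimal order. For deep and wide lightning self-attention networks and monomial perceptrons, it is asymptotically an equality, and the leading term is the logarithm of the degree.

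Several questions remain. Expanding Equation 1 produces a mixed term of order $\sqrt{n\log\delta}$, and we do not know whether this order is necessary. Theorem 3.7 does not cover networks whose depth exceeds their key dimension or sequence length. Our lower bounds concern worst-case distributions and exact real weights, so finite precision or a fixed distribution may allow fewer samples. Lastly, softmax attention is not algebraic, and treating it in this way would require a substitute for the Hilbert function.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 3.1

The general plan of rescaling a matrix and then bounding its rank by a norm inequality is familiar from Forster (2002) and Barak et al. (2011). Put $E=\{0,\dots,k-1\}^m$. For $p\in P$ and $\alpha\in\mathbb R^m$, write $|p|^\alpha=\prod_i|p_i|^{\alpha_i}$.

**Step 1: weighting the points.** Maximize $\sum_{p,\alpha}\pi(p,\alpha)\ln|p|^\alpha$ over functions $\pi\ge0$ on $P\times E$ subject to
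$$\sum_p\pi(p,\alpha)=1,\qquad\sum_\alpha\pi(p,\alpha)=k^m/N.$$
The feasible set is nonempty and compact. Fix an optimal $\pi$. By linear programming duality, there are real numbers $u_p,v_\alpha$ such that $\ln|p|^\alpha\le u_p+v_\alpha$, with equality whenever $\pi(p,\alpha)>0$. Set $c_p=e^{-u_p}$ and
$$K_p=\{\alpha\in[0,k-1]^m\ :\ c_q|q|^\alpha\le c_p|p|^\alpha\text{ for all }q\in P\}.$$
Taking logarithms shows that $K_p$ is convex. It contains every $\alpha$ with $\pi(p,\alpha)>0$. Since $\pi\le1$, we obtain
$$|K_p\cap E|\ge k^m/N. \tag{6}$$

**Step 2: finding many residues modulo 2.** Fix $p$. For $\gamma\in E$, define
$$B_\gamma=\{\beta\in\mathbb Z^m\ :\ \gamma+s\beta\in K_p\text{ and }\gamma-s\beta\in K_p\}.$$
Let $\Gamma_\gamma\subseteq B_\gamma$ contain exactly one representative of each class modulo $2$ that meets $B_\gamma$. Put $g=\max_\gamma|\Gamma_\gamma|$. We claim that
$$g\ge2^mN^{-2/j}(1+s^{-2})^{-m/j}. \tag{7}$$

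The set $B_\gamma$ consists of the integer points of a convex set that is symmetric about the origin. Hence, if $\beta\in B_\gamma$ has representative $\beta_0\in\Gamma_\gamma$, then $(\beta-\beta_0)/2\in B_\gamma$. Repeating this $j$ times gives
$$\beta\equiv\beta_0+2\beta_1+\dots+2^{j-1}\beta_{j-1}\pmod{2^j},\qquad\beta_0,\dots,\beta_{j-1}\in\Gamma_\gamma.$$
Thus $B_\gamma$ meets at most $g^j$ classes modulo $2^j$.

We now estimate $\sum_\gamma|B_\gamma|$ in two ways. Via $(\gamma,\beta)\mapsto(\gamma+s\beta,\gamma-s\beta)$, this sum counts the ordered pairs in $K_p\cap E$ that are congruent modulo $2s$. By Cauchy–Schwarz and Equation 6,
$$\sum_\gamma|B_\gamma|\ge\frac{k^{2m}}{N^2(2s)^m}.$$

For $x\in\{0,\dots,k-1\}$, let $w(x)$ be the number of integers $y$ with both $x\pm sy\in[0,k-1]$. These integers form an interval. Since $2s$ divides $k$, the same correspondence gives $\sum_xw(x)=k^2/(2s)$. A class modulo $2^j$ contains at most $\prod_i(w(\gamma_i)/2^j+1)$ elements of $B_\gamma$. Summing over $\gamma$ and using $k=2^{j+1}s^3$, we get
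$$\sum_\gamma|B_\gamma|\le g^j\left(\frac{k^2}{2^{j+1}s}+k\right)^m=g^j\,\frac{k^{2m}}{2^{jm}(2s)^m}\,(1+s^{-2})^m.$$
The two estimates imply Equation 7.

**Step 3: a polynomial for each point.** Keep $p$ fixed, and choose $\gamma$ such that $\Gamma=\Gamma_\gamma$ has $g$ elements. By convexity, $\gamma$ and all the points $\gamma+\beta$ with $\beta\in\Gamma$ belong to $K_p\cap E$. Define
$$f_p(x)=\frac1g\sum_{\beta\in\Gamma}\frac{x^{\gamma+\beta}}{p^{\gamma+\beta}},\qquad F_{pq}=\frac{c_q}{c_p}f_p(q)\quad(q\in P).$$
Then $F_{pp}=1$. We will show that
$$\sum_{q\in P}F_{pq}^2\le N^{2/j}e^{2m/s^2}. \tag{8}$$

Equip the real functions on $\Gamma$ with the inner product $\langle\phi,\psi\rangle=\frac1g\sum_\beta\phi(\beta)\psi(\beta)$. For $q\in P$, put
$$\chi_q(\beta)=\operatorname{sign}(q^\beta/p^\beta),\qquad\ell_q(\alpha)=\ln\frac{c_q|q|^\alpha}{c_p|p|^\alpha}.$$
The $\chi_q$ are characters of $(\mathbb Z/2)^m$. They are distinct because the points of $P$ lie in distinct orthants. The function $\ell_q$ is affine and nonpositive on $K_p$, and
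$$|F_{pq}|=\big|\langle\chi_q,\ e^{\ell_q(\gamma+\,\cdot\,)}\rangle\big|.$$

Let $h=-\ell_q(\gamma)\ge0$. Since $\ell_q(\gamma\pm s\beta)\le0$ for $\beta\in\Gamma$, the linear part of $\ell_q$ is bounded in absolute value by $h/s$ on $\Gamma$. We can therefore write $\ell_q(\gamma+\beta)=-h+\frac hs u(\beta)$ on $\Gamma$, where $u$ is a linear form with $|u|\le1$ on $\Gamma$. If $h=0$, we take $u=0$. It follows that
$$e^{\ell_q(\gamma+\beta)}=\sum_{\nu\ge0}\frac{e^{-h}h^\nu}{\nu!}\;s^{-\nu}u(\beta)^\nu.$$

Let $\Pi_\nu$ be the orthogonal projection onto the restrictions to $\Gamma$ of homogeneous polynomials of degree $\nu$. This projection does not depend on $q$. Since $\|u^\nu\|\le1$, we have $|\langle\chi_q,u^\nu\rangle|\le\|\Pi_\nu\chi_q\|$. The numbers $e^{-h}h^\nu/\nu!$ form a probability distribution. Applying Jensen's inequality, and then bounding each of them by $1$, gives
$$F_{pq}^2\le\sum_{\nu\ge0}s^{-2\nu}\|\Pi_\nu\chi_q\|^2.$$

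The elements of $\Gamma$ are distinct modulo $2$. Parseval's identity therefore gives $\sum_\chi\langle\chi,\phi\rangle^2=\frac{2^m}{g}\|\phi\|^2$ for every function $\phi$ on $\Gamma$, where $\chi$ ranges over all characters. Apply this to an orthonormal basis of the image of $\Pi_\nu$, which has at most $\binom{m+\nu-1}{\nu}$ elements. Since the $\chi_q$ are distinct, we obtain
$$\sum_qF_{pq}^2\le\frac{2^m}g\sum_{\nu\ge0}\binom{m+\nu-1}{\nu}s^{-2\nu}=\frac{2^m}{g}(1-s^{-2})^{-m}.$$
For $j\ge3$ and $s\ge2$, we have $(1+s^{-2})^{1/j}\le e^{1/(3s^2)}$ and $(1-s^{-2})^{-1}\le e^{4/(3s^2)}$. Equation 8 now follows from Equation 7.

**Step 4: the rank.** Carrying out Steps 2 and 3 for every $p$ produces an $N\times N$ matrix $F$ with trace $N$. The trace is at most the sum of the singular values. By Cauchy–Schwarz and Equation 8,
$$N^2\le\operatorname{rk}(F)\sum_{p,q}F_{pq}^2\le\operatorname{rk}(F)\,N^{1+2/j}e^{2m/s^2}.$$
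Up to rescaling rows and columns, $F$ is the matrix $(f_p(q))_{p,q}$. Each $f_p$ is a combination of monomials with exponents in $E$. Hence $\operatorname{rk}(F)$ is at most the dimension in the statement. ∎

### A.2 Proof of Theorem 3.2

Put $x=\log N$. We may assume $x>0$. Choose one real point of $Z$ for each attained vector, and let $\varepsilon>0$ be smaller than every positive value of the $g_i$ at these points. Their images under $(g_1-\varepsilon,\dots,g_m-\varepsilon)$ lie in distinct open orthants.

Apply Theorem 3.1 with
$$s=\lfloor2\sqrt{m/n}\rfloor,\qquad j=\lceil\sqrt{2x/n}\rceil+2.$$
Then $s\ge2$, $j\ge3$, $m/s^2\le n$, and $k\le2^{j+4}(m/n)^{3/2}$. The monomials of that theorem pull back to polynomials of degree at most $Dm(k-1)$ on $Z$. Equation 4 gives
$$N^{1-2/j}e^{-2n}\le\delta\binom{Dm(k-1)+n}{n}\le\delta\left(\frac{eDmk}{n}\right)^n.$$

Let $\Lambda=\log\delta+n\log D+\frac52n\log\frac mn$. Taking logarithms and using $4+3\log e<9$, we obtain
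$$x\le\Lambda+9n+jn+\frac{2x}j\le\Lambda+12n+2\sqrt{2nx}.$$
Hence $(\sqrt x-\sqrt{2n})^2\le\Lambda+14n$, which proves the claim. ∎

### A.3 Proof of Theorem 3.3

Let $n=\dim\mathcal M$ and $\delta=\deg\mathcal M$. The inequality $\mathrm{VCdim}\le\mathrm{Pdim}$ holds by definition.

At a generic parameter $W$, the differential of the parametrization has rank $n$. Since evaluations span the dual of $\mathcal V$, there are inputs $x_1,\dots,x_n$ such that $W'\mapsto(f_{W'}(x_i))_i$ is a submersion at $W$. The pairs $(x_i,f_W(x_i))$ are then shattered, so $n\le\mathrm{Pdim}(\mathcal M)$.

For the upper bound, suppose that $m$ pairs $(x_i,y_i)$ are shattered and that
$$v:=\sqrt{m/n}>\sqrt{(\log\delta)/n}+7.$$
Apply Theorem 3.2 to the Zariski closure of $\mathcal M$ and the affine functions $f\mapsto f(x_i)-y_i$. Here $D=1$ and $N=2^m$, so
$$(v-\sqrt2)^2\le\frac{\log\delta}{n}+5\log v+14<(v-7)^2+5\log v+14.$$
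This implies $11v<61+5\log v$. However, $11v-5\log v$ exceeds $61$ at $v=7$ and is increasing for $v\ge7$, a contradiction. ∎

### A.4 Proof of Lemma 3.5

We may assume that $\lambda$ is large. Put $g=\lceil\sqrt{\lambda\log\lambda}\rceil\ge2$. For integers $1\le h\le\lambda-g-3$ and $\theta\in[0,1]$, define
$$\alpha_h=\frac{\pi2^h}{D}\le2^{-g-1},\qquad\psi_h(\theta)=\frac D\pi\arccos(\alpha_h\theta)+\frac12.$$
If $\psi_h(\theta)$ is not an integer, then $T_D(\alpha_h\theta)$ is nonzero and has sign $(-1)^{\lfloor\psi_h(\theta)\rfloor}$. Moreover, $|\psi_h'+2^h|\le2^h\alpha_h^2$.

Consider a block of $g$ indices $h_0\le h<h_0+g$, and put $\eta=2^{-(h_0+g-1)}$. We claim that every interval $I\subseteq[0,1]$ of length $2^g\eta=2^{1-h_0}$ contains, for each choice of signs on this block, an interval of length $\eta/(2g+2)$ on which those signs are attained.

Let $\theta_0$ be the left endpoint of $I$, and let $\tilde\psi_h(\theta)=\psi_h(\theta_0)-2^h(\theta-\theta_0)$. The points where $\tilde\psi_h$ is an integer lie in a single coset of $\eta\mathbb Z$. Hence some open interval $J\subseteq(\theta_0,\theta_0+\eta)$ of length $\eta/(g+1)$ avoids all $g$ of these cosets.

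On each translate $J+i\eta$ with $0\le i<2^g$, the parities of the $\lfloor\tilde\psi_h\rfloor$ are constant. Different translates have different parity vectors. Indeed, if $i-i'$ is an odd multiple of $2^v$, then a shift by $(i-i')\eta$ changes $\tilde\psi_{h_0+g-1-v}$ by an odd integer. Thus all $2^g$ parity vectors occur.

On the middle half of a translate, $\tilde\psi_h$ has distance at least $2^h\eta/(4g+4)$ from the integers. On the other hand,
$$|\psi_h-\tilde\psi_h|\le2^h\alpha_h^2\,2^g\eta\le2^{h-g-2}\eta<\frac{2^h\eta}{4g+4}\qquad\text{on }I.$$
This proves the claim.

The resulting intervals are long enough to apply the claim again, to a block starting at $h_0+g+1+\lceil\log(g+1)\rceil$. Start with $h_0=1$ and $I=[0,1]$, and continue while the indices are at most $\lambda-g-3$. Every choice of signs on the union of these blocks is attained. The union has
$$\lambda-O\left(g+\frac{\lambda\log g}{g}\right)=\lambda-O\big(\sqrt{\lambda\log\lambda}\big)$$
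elements. ∎

### A.5 Proof of Lemma 3.6

Let $Z$ be the Zariski closure of $\mathcal M$, and let $n=\dim Z$. Choose a parameter point and $n$ coordinates whose partial derivatives are independent there. Freeze the other coordinates. The image of the restricted map has dimension $n$, so it is Zariski dense in the irreducible variety $Z$. Pullback of polynomial functions on $Z$ is therefore injective.

Let $i(v)$ be the block of a remaining coordinate $v$. A polynomial of degree at most $k$ pulls back to a polynomial whose exponent vectors $(\beta_v)_v$ satisfy
$$\sum_v\frac{\beta_v}{cD_{i(v)}}\le k.$$
As $k\to\infty$, this simplex contains $(1+o(1))\frac{k^n}{n!}\prod_vcD_{i(v)}$ integer points. Since $H_Z(k)\sim\deg(Z)k^n/n!$, we conclude that $\deg Z\le\prod_vcD_{i(v)}\le\prod_i(cD_i)^{w_i}$. ∎

### A.6 Proof of Theorem 3.7

**Upper bounds.** The matrices $K^\top Q$ with $K=(I_a\mid K')$ depend quadratically on $r$ parameters, and are dense among the matrices of rank at most $a$. The network has degree $3^{l-i}$ in $M_i$ and degree $1$ in $L$. Lemma 3.6 gives
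$$\log\deg\mathcal M\le r\,\frac{l(l-1)}2\log3+(lr+d)\log(2l+2).$$
Put $R=\frac{\log3}2l^2r$. Since $r\ge d$, we have $\dim\mathcal M=O(R/l)$. Using Theorem 3.3, we obtain
$$\log\deg\mathcal M\le R\left(1+O\left(\frac{\log l}{l}\right)\right),\qquad\mathrm{Pdim}(\mathcal M)\le\log\deg\mathcal M+O\left(\frac R{\sqrt l}\right). \tag{9}$$

**The weights.** We now construct a shattered set. Zero tokens do not affect the output, so we may assume $t=l+2$. Denote the standard basis of $\mathbb R^t$ by $e_0,e_*,e_1,\dots,e_l$, where $e_0$ corresponds to the first token.

Put $d'=d-5l-1$ and $a'=a-5l-1$, and decompose
$$\mathbb R^d=\mathbb R^{d'}\oplus\mathbb R^l\oplus(\mathbb R^4)^l\oplus\mathbb R.$$
Let $L$ be the last coordinate. Let $M_j$ be block diagonal, with the following blocks:

- on $\mathbb R^{d'}$, a matrix $\Theta_j$ of rank at most $a'$;
- on $\mathbb R^l$, the projection onto the coordinates $h>j$;
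- on the $j$-th copy of $\mathbb R^4$, the bilinear form $x_1y_2+x_3y_4$;
- zero elsewhere.

Then $\operatorname{rk}(M_j)\le a'+l+1\le a$. Only the matrices $\Theta_j$ will depend on the labels.

By Equation 2, we have $X_j=XZ_j$, where
$$Z_0=I,\qquad Z_j=Z_{j-1}Z_{j-1}^\top G_jZ_{j-1},\qquad G_j=X^\top M_jX. \tag{10}$$
The output of the network is $LXZ_le_0$.

**The inputs.** Fix a layer $i$, indices $p,q\le d'$, and numbers $\alpha,\varepsilon>0$. Let $S$ be the diagonal $t\times t$ matrix with entry $\alpha\varepsilon^{-3}$ at position $*$ and $1$ elsewhere. Put $g_i=e_0$, and $g_j=e_j$ for $j>i$. Define
$$C_j=\begin{cases}e_0e_0^\top+e_*e_*^\top&j<i,\\ e_0e_0^\top&j=i,\\ S\big((e_j-3g_{j-1})g_{j-1}^\top+4e_*e_*^\top\big)S&j>i.\end{cases}$$

We specify the input $X$ block by block.

- In $\mathbb R^{d'}$, token $0$ is $\varepsilon$ times the $q$-th basis vector, token $*$ is $\varepsilon^2$ times the $p$-th basis vector, and the other tokens vanish.
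- The rows of $X$ in $\mathbb R^l$ are $e_1^\top,\dots,e_l^\top$.
- The rows in the $j$-th copy of $\mathbb R^4$ are chosen to contribute $C_j$ to $G_j$. This is possible because $\operatorname{rk}(C_j)\le2$.
- The last row is $e_*^\top S$.

With these choices,
$$\begin{aligned}G_j={}&C_j+\sum_{h>j}e_he_h^\top+\varepsilon^2(\Theta_j)_{qq}\,e_0e_0^\top+\varepsilon^4(\Theta_j)_{pp}\,e_*e_*^\top\\&+\varepsilon^3\big((\Theta_j)_{pq}\,e_*e_0^\top+(\Theta_j)_{qp}\,e_0e_*^\top\big).\end{aligned} \tag{11}$$
We claim that, for fixed $\Theta_1,\dots,\Theta_l$, the output converges as $\varepsilon\to0$ to
$$T_{3^{l-i}}(\alpha\,\xi_{ipq}),\qquad\text{where}\quad\xi_{ipq}=(\Theta_i)_{pq}+\sum_{j<i}3^{i-1-j}\big((\Theta_j)_{pq}+(\Theta_j)_{qp}\big). \tag{12}$$

**The first $i$ layers.** For $j\le i$, the matrices $G_j$ and $Z_j$ are block diagonal with respect to the span of $e_0,e_*$ and the span of $e_1,\dots,e_l$. The second block of $Z_j$ is $\sum_{h>j}e_he_h^\top$.

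For $j<i$, induction on Equations 10 and 11 shows that the first block is
$$\begin{pmatrix}1+O(\varepsilon^2)&\varepsilon^3\nu_j+O(\varepsilon^5)\\ \varepsilon^3\mu_j+O(\varepsilon^5)&1+O(\varepsilon^2)\end{pmatrix},$$
where $\mu_0=\nu_0=0$ and
$$\mu_j=2\mu_{j-1}+\nu_{j-1}+(\Theta_j)_{pq},\qquad\nu_j=2\nu_{j-1}+\mu_{j-1}+(\Theta_j)_{qp}.$$
Adding these recurrences gives $\mu_{i-1}+\nu_{i-1}+(\Theta_i)_{pq}=\xi_{ipq}$.

At layer $i$, the entry $(G_i)_{**}$ is $O(\varepsilon^4)$. The first block of $Z_i$ is therefore
$$\begin{pmatrix}1+O(\varepsilon^2)&O(\varepsilon^3)\\ \varepsilon^3\xi_{ipq}+O(\varepsilon^5)&O(\varepsilon^4)\end{pmatrix}.$$
Consequently, $SZ_i$ converges to
$$Y_i=(e_0+\alpha\xi_{ipq}e_*)e_0^\top+\sum_{h>i}e_he_h^\top.$$

**The remaining layers.** The matrices $SZ_j$ satisfy the recurrence in Equation 10 with $G_j$ replaced by $S^{-1}G_jS^{-1}$. For $j>i$, the latter converges to
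$$\tilde G_j=(e_j-3g_{j-1})g_{j-1}^\top+4e_*e_*^\top+\sum_{h>j}e_he_h^\top.$$
Hence $SZ_j$ converges to $Y_j=Y_{j-1}Y_{j-1}^\top\tilde G_jY_{j-1}$.

Suppose inductively that $Y_{j-1}=ye_0^\top+\sum_{h\ge j}e_he_h^\top$, where $g_{j-1}^\top y=1$ and $e_h^\top y=0$ for $h\ge j$. This holds for $j=i+1$. Put $u=e_*^\top y$. Then $Y_{j-1}^\top$ sends $g_{j-1}$ to $e_0$, sends $e_*$ to $ue_0$, and fixes $e_h$ for $h\ge j$. Therefore,
$$Y_j=\big(e_j+(4u^2-3)y\big)e_0^\top+\sum_{h>j}e_he_h^\top.$$
This has the required form, with $u$ replaced by $4u^3-3u=T_3(u)$. The output $e_*^\top SZ_le_0$ thus converges to the value in Equation 12.

**Shattering.** Let $\Omega$ be the set of pairs $p,q\le d'$ with $\min\{p,q\}\le a'$. It has $r'=a'(2d'-a')$ elements. For each layer $i$ and each $(p,q)\in\Omega$, take the $b(3^{l-i})$ inputs obtained from the values of $\alpha$ in Equation 5.

Fix a labeling of all these inputs. The limits in Equation 12 have the prescribed strict signs on a nonempty open set of vectors $(\xi_{ipq})$. Since $\Omega$ is symmetric, these vectors depend only on the entries $(\Theta_i)_{pq}$ with $(p,q)\in\Omega$, through a triangular linear map with unit diagonal. We obtain a nonempty open set of suitable entries.

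Choose entries in this set for which the upper-left $a'\times a'$ block of each $\Theta_i$ is invertible. Complete each matrix to one of rank $a'$ by setting its lower-right block to $\Theta^{21}(\Theta^{11})^{-1}\Theta^{12}$. This does not change Equation 12.

We have chosen one network for each of finitely many labelings, so a single sufficiently small $\varepsilon$ works for all of them. Therefore,
$$\mathrm{VCdim}(\mathcal M)\ge r'\sum_{i=1}^lb(3^{l-i}). \tag{13}$$

Since $a\ge12l$, we have $r'\ge a'd'\ge ad/4\ge r/8$. By Lemma 3.5 and $b\ge1$, the sum in Equation 13 is at least a constant multiple of $l^2$. Together with Equation 9, this gives $\mathrm{VCdim}(\mathcal M)=\Theta(R)$.

More precisely, $r-r'=d^2-d'^2\le12ld$ and $r\ge ad$. Equation 13 and Lemma 3.5 then give
$$\mathrm{VCdim}(\mathcal M)\ge R\left(1-O\left(\sqrt{\frac{\log l}{l}}+\frac la\right)\right).$$
By Equation 9 and $\mathrm{VCdim}\le\mathrm{Pdim}$, all three quantities in the statement equal $R$ up to this relative error. Finally, Equation 3 gives $\dim\mathcal M=lr(1+O(1/a))$. ∎

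### A.7 Proof of Theorem 3.8

The network has degree $\rho^{l-i+1}$ in $W_i$. By Lemma 3.6,
$$\log\deg\mathcal M\le d^2\,\frac{l(l+1)}2\log\rho+(ld^2+d)\log(l+1).$$
Also, $\dim\mathcal M\le ld^2+d$. As in Appendix A.6, Theorem 3.3 reduces the claim to the lower bound on the VC dimension. We may assume that $d/l$ exceeds a large constant depending on $\rho$, since that bound is otherwise trivial. We divide the neurons into three groups.

**Constants.** A neuron connected only to its predecessor, with weight $1$, raises an input coordinate to successive powers. By choosing that coordinate, we can prescribe any nonnegative value at any one layer. We use $O(l)$ such neurons to provide the constant $1$ at every layer, and two input-dependent numbers $\tau_i,\kappa_i\ge0$ at each layer $i$. The difference of two further such neurons provides an arbitrary input-dependent offset to the output.

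**Storage.** On a group of $d'=d-O_\rho(l)$ neurons, let the weight matrix of layer $j$ be $I+\varepsilon\Theta_j$, where $\Theta_j$ has zero diagonal. On an input $z\in\mathbb R_{>0}^{d'}$, the sum of these neurons after layer $i$ is
$$s_i=\sum_qz_q^{\rho^i}+\varepsilon\,\xi_i(z)+O(\varepsilon^2),$$
where
$$\xi_i(z)=\sum_{j\le i}\sum_{p\ne q}\rho^{i-j+1}(\Theta_j)_{qp}\;z_q^{\rho^i-\rho^{j-1}}z_p^{\rho^{j-1}}.$$

A monomial with $j<i$ occurs only once in this sum, because its smaller exponent determines $j$ and its two exponents differ. Hence, as $z$ varies, the linear forms $\Theta\mapsto\xi_i(z)$ span a space of dimension at least $(i-1)d'(d'-1)$. Successively for $i=2,\dots,l-1$, we can therefore select $d'(d'-1)$ vectors $z$ so that all the selected forms, over all $i$, are linearly independent.

**Decoding.** The $\rho$-th powers of affine forms in two variables span all polynomials of degree at most $\rho$ in those variables. Thus any such polynomial in two linear forms of one layer is a linear combination of $\binom{\rho+2}{2}$ neurons of the next layer.

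For each $2\le i\le l-1$, reserve this many neurons in every layer. At layer $i+1$, use them to compute the product $\tau_i(s_i-\kappa_i)/\varepsilon$. At each later layer, use them to apply $T_\rho$. Let the output be the sum of these results over $i$, plus the offset.

Given a selected pair $(i,z)$ and $\alpha>0$, choose the input so that $\tau_i=\alpha$, $\kappa_i=\sum_qz_q^{\rho^i}$, and $\tau_{i'}=0$ for $i'\ne i$. The groups with $i'\neq i$ contribute known constants, which we cancel with the offset. As $\varepsilon\to0$, the output converges to $T_{\rho^{l-i-1}}(\alpha\,\xi_i(z))$.

The selected forms can be assigned arbitrary values simultaneously. Taking the values of $\alpha$ from Equation 5, and then taking $\varepsilon$ small, we conclude that
$$\mathrm{VCdim}(\mathcal M)\ge d'(d'-1)\sum_{i=2}^{l-1}b(\rho^{l-i-1}).$$
Lemma 3.5 gives the required estimate. ∎
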